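# Sharp Memory Exponents in Universal Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a deterministic investor needs to come within $\varepsilon$ per round of the best constant-rebalanced portfolio on $m=d+1$ assets. For every fixed $m\ge25$ the answer is
$$\varepsilon^{-2d+o(1)}.$$
This closes, for large $m$, the gap in the exponent left by Tavory and Feder (2008), whose machine has $O(\varepsilon^{-4m})$ states. For every $m\ge2$, $(66m/\varepsilon^2)^d$ states suffice and $\varepsilon^{-2d+1+o(1)}$ are necessary. When only $n$ price vectors can occur, the answer is governed by rational approximation of subspaces. For all $n\ge m\ge2$, almost every such market without dominated portfolios has exponent exactly $d+d(n-d)/(2n)$.

## 1 Introduction

How much must an investor remember to keep up with the best constant-rebalanced portfolio? In each round the investor divides its wealth among $m=d+1$ assets and then sees an arbitrary vector of price relatives. With unlimited memory, its regret in log-wealth per round can be made to vanish (Cover, 1991). We require the investor to be a deterministic finite-state machine, and write $K(\varepsilon)$ for the least number of states that keeps the long-run regret at most $\varepsilon$.

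Tavory and Feder (2008) asked how $K(\varepsilon)$ behaves when $m$ is large. They constructed a machine with $O(\varepsilon^{-4m})$ states and proved a lower bound with a much smaller exponent. We show that
$$K(\varepsilon)=\varepsilon^{-2d+o(1)}\qquad(m\ge25).$$
Storing the current portfolio to precision $\varepsilon^2$, and nothing else, is therefore optimal in the exponent. The lower bound covers all machines and uses only price relatives in $[1/2,3/2]$. For $m\le24$ we locate the exponent between $\max\{2d-1,3d/2\}$ and $2d$.

The obstacle to a lower bound is the curvature of the logarithm. A large price move penalizes distant comparators, and a machine can spend this credit on rounding errors. Our adversary withholds the credit in a hidden random subspace. A state that does not identify the subspace must resolve small price moves finely in all directions, whereas states that do identify it are numerous for that reason. A hidden line gives exponent $2d-1$. A hidden plane gives $2d$, once a multiscale perturbation shows that learning quickly along the plane reveals it.

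Markets with $n$ possible price vectors need fewer states. Near each portfolio, the $n$ gradients can be perturbed so that they generate a coarse lattice. For almost every market without dominated portfolios, this gives exponent $d+d(n-d)/(2n)$, and we prove that no machine does better.

### 1.1 Related Work

Without a memory constraint, the minimax cumulative regret is asymptotically $(d/2)\ln T$ (Ordentlich and Cover, 1998). The online Newton step of Hazan, Agarwal and Kale (2007) exploits the curvature just described. Cover and Gluss (1986) studied markets with finitely many outcomes. Our general upper bound discretizes Soft-Bayes (Orseau, Lattimore and Legg, 2017) and adapts its analysis. Upward rounding plays the role of fixed share (Herbster and Warmuth, 1998).

Meron and Feder (2004) studied $K$-state prediction of binary sequences under logarithmic and square loss, and placed the regret between $K^{-4/5}$ and $K^{-2/3}$. Dar and Feder (2014) obtained the order $K^{-2/3}$ for square loss with outcomes in an interval. Both problems have a one-dimensional comparator. From this line of work we take the reduction to cycles and the threshold sequences that force predictions toward a target. Space bounds for experts (Srinivas et al., 2022; Peng and Rubinstein, 2023) address another regime, with randomized learners and memory sublinear in the number of experts.

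Wang and Yang (2026, Section 7) round calibrated forecasts to locally chosen rationals whose denominators are small on average. Lemma 10 does the corresponding job for rational subspaces, measured by height in the sense of Schmidt (1967). The machine built on it runs online gradient descent (Zinkevich, 2003). Lemma 8 is a continuous form of the isolation argument of Mulmuley, Vazirani and Vazirani (1987).

## 2 Model and Main Results

Let $\Delta\subset\mathbb R^m$ be the probability simplex. A *market* is a set $\mathcal X\subseteq[0,\infty)^m\setminus\{0\}$.

**Definition (Finite-state investor).** A machine has a finite state set, an initial state, a portfolio $b_s\in\Delta$ for each state $s$, and an arbitrary transition map $(s,x)\mapsto sx$. It has *regret at most $\varepsilon$* if, for every $v\in\Delta$ and every sequence in $\mathcal X$,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ln\frac{v\cdot x_t}{b_{s_t}\cdot x_t}\le\varepsilon,\qquad s_{t+1}=s_tx_t .$$
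Let $K_{\mathcal X}(\varepsilon)$ be the least number of states of such a machine. We omit the subscript for the full market.

Our upper bounds are uniform in $v$, so they also hold when $v$ is chosen in hindsight at each horizon. All asymptotics are for fixed $m$ and $\varepsilon\to0$.

**Theorem 1 (General markets).** Let $m=d+1\ge2$ and $\mathcal X_0=[1/2,3/2]^m$.

1. $K(\varepsilon)\le(66m/\varepsilon^2)^d$ for $0<\varepsilon\le1$.
2. $K_{\mathcal X_0}(\varepsilon)\ge\varepsilon^{-2d+1+o(1)}$.
3. If $m\ge25$, then $K_{\mathcal X_0}(\varepsilon)\ge\varepsilon^{-2d+o(1)}$.

Call a market *two-sided* if for all distinct $b,v\in\Delta$ some outcome $x$ has $v\cdot x>b\cdot x$. For markets with $n\ge m$ outcomes this is a nonempty open condition.

**Theorem 2 (Finite markets).** Let $n\ge m\ge2$. For Lebesgue-almost every two-sided market $\mathcal X=\{x_1,\dots,x_n\}\subset(0,\infty)^m$,
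$$K_{\mathcal X}(\varepsilon)=\varepsilon^{-\kappa+o(1)},\qquad \kappa=d+\frac{d(n-d)}{2n}.$$

Letting $n$ grow gives $K(\varepsilon)\ge\varepsilon^{-3d/2+o(1)}$ for every $m$. Parts 2, 3 and 1 of Theorem 1 are proved in Sections 3, 4 and 5, and Theorem 2 in Section 6.

Throughout, $\delta=\sqrt\varepsilon$ and $|\cdot|$ is the Euclidean norm. We identify $\{z\in\mathbb R^m:\sum_i z_i=0\}$ with $\mathbb R^d$, fix an orthonormal basis $e_1,\dots,e_d$ of it, and write $\bar x$ for the orthogonal projection of $x$ onto it. For $u,v\in\Delta$,
$$\frac{v\cdot x}{u\cdot x}=1+g_x(u)\cdot(v-u),\qquad g_x(u):=\frac{\bar x}{u\cdot x}.$$
Fix $\rho\in(0,1)$ such that $\Delta$ contains the $d$-dimensional ball of radius $2\rho$ about its barycenter. A *center* is a point of $\Delta$ within $\rho$ of the barycenter.

## 3 A Lower Bound for Every Number of Assets

Fix a machine with regret at most $\varepsilon$ on a compact market in $(0,\infty)^m$, and delete its unreachable states.

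**Lemma 3 (Potentials).** There are continuous functions $\Phi_s:\Delta\to\mathbb R$ such that, whenever $g=g_x(u)$ and $|g\cdot(v-u)|\le1/2$,
$$\Phi_{sx}(v)\ge\Phi_s(v)+g\cdot(v-b_s)-\bigl(g\cdot(v-u)\bigr)^2-\varepsilon.\tag{1}$$

*Proof.* Give the transition $(s,x)$ the weight $\ln(v\cdot x)-\ln(b_s\cdot x)-\varepsilon$. Every cycle has nonpositive weight, since it can be reached and then repeated forever. Let $\Phi_s(v)$ be the supremum of the weights of walks ending at $s$. Walks without repeated states suffice, so $\Phi_s$ is finite and Lipschitz. Append one transition to a walk, and use $\ln(1+z)\ge z-z^2$ for the comparator and $\ln(1+z)\le z$ for the machine. ∎

In this section and the next, the market is $\mathcal X_0$. Fix a center $u$. Every $g\in\mathbb R^d$ with $|g|\le1/4$ equals $g_x(u)$ for $x=(1-g\cdot u)\mathbf 1+g\in\mathcal X_0$. Write $sg$ for the resulting successor of $s$, and translate portfolios so that $u=0$.

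Fix an integer $J\ge2$ and a constant $M\ge1$. The notation $\lesssim$ and $O(\cdot)$ hides constants independent of $\varepsilon$, the machine and the center. We always take $\varepsilon$ sufficiently small.

### 3.1 Tight States

Let $j\in\{1,2\}$ and $k=d-j$. A *frame* is an orthonormal tuple $w=(w_1,\dots,w_j)$. Let $P$ be the projection onto its span, $P^\perp=I-P$, and $\mu$ the rotation-invariant law on frames. Put
$$R=2(d+j)M\delta,\qquad\gamma=\delta/R\le1/4 .$$
The *test points* are $\pm Re_i$ for $i\le d$ and $\pm\rho w_a$ for $a\le j$. Let $\psi_w(s)$ be the average of $\Phi_s$ over them. Define $y_s\in\mathbb R^d$, which does not depend on $w$, by
$$y_s\cdot e_i=\frac{\Phi_s(Re_i)-\Phi_s(-Re_i)}{2R}.$$

A function $f:\mathbb R^d\to\mathbb R$ is *admissible* for $w$ if $|\nabla f|\le M\delta$ and $f(y)=f^\circ(y)+\varphi(Py)$, where $\nabla f^\circ$ is $\varepsilon$-Lipschitz and $\nabla\varphi$ is $1$-Lipschitz. The *score* and the *deficit* of a state are
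$$F(s)=\psi_w(s)+f(y_s),\qquad D(s)=\max F-F(s).$$
The state is *$i$-tight* for $(w,f)$ if $D(s)\le6(2^i-1)\varepsilon$. Ties among maximizers are broken by a fixed order on the states.

An input $g$ is *cheap* for $w$ if $|g|\le\gamma$ and $|Pg|\le\delta$. It is *small* if $|g|\le\delta$. Small inputs are cheap for every frame.

**Lemma 4 (One cheap step).** There is $C_1=C_1(d,J)$, independent of $M$, with the following property. If $s$ is $i$-tight, $i\le J+1$, and $g,g'$ are cheap, then:

- (a) $sg$ is $(i+1)$-tight;
- (b) $|g\cdot(b_s-\nabla f(y_s))|\le C_1\varepsilon$;
- (c) $|y_{sg}-y_s-g|\le C_1\delta$;
- (d) $sg=sg'$ implies $|P(g-g')|\le C_1\varepsilon$.

*Proof.* At every test point $(g\cdot v)^2\le\varepsilon$, so (1) gives
$$E_v(g):=\Phi_{sg}(v)-\Phi_s(v)-g\cdot(v-b_s)+2\varepsilon\ge0 .$$
View the score as a function of the values of the potential at the test points. By the choice of $R$, each partial derivative is at least $c=1/(4d+4j)$. Adding a constant to all values adds it to the score. Adding $g\cdot v$ leaves $\psi_w$ unchanged and shifts $y$ by $g$. Since $f(y+g)\ge f(y)+g\cdot\nabla f(y)-\varepsilon$,
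$$\max F\ge F(sg)\ge F(s)+g\cdot(\nabla f(y_s)-b_s)-3\varepsilon+c\sum_vE_v(g).$$
Applying this to $\pm g$ gives $|g\cdot(\nabla f(y_s)-b_s)|\le D(s)+3\varepsilon$, which is (b). Substituting back bounds both $D(sg)$ and $c\sum_vE_v(g)$ by $2D(s)+6\varepsilon$. The first bound is (a). The second gives (c), because $R\ge\delta$.

If $sg=sg'$, then $E_v(g')-E_v(g)=(g-g')\cdot(v-b_s)$. Subtracting these identities at $v=\pm\rho w_a$ gives (d). ∎

**Lemma 5 (Tilts separate maximizers).** Let $P\tau=0$. Suppose $f(y)$ and $f(y)+\tau\cdot y$ are admissible, and their scores are maximized by $s$ and $s'$. Then
$$|\tau|\lesssim\varepsilon\bigl(1+|P^\perp(y_s-y_{s'})|\bigr).$$

*Proof.* We may assume $|\tau|\ge24\varepsilon/\gamma$. Put $e=\tau/|\tau|$ and cut the segment $[0,\tau]$ into $\lfloor\gamma|\tau|/(24\varepsilon)\rfloor$ pieces of equal length $a\ge24\varepsilon/\gamma$. All intermediate tilts are admissible.

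Let $s_1,s_2$ maximize consecutive scores $F$ and $F+a\,e\cdot y$. By Lemma 4(a), the state $s^+=s_1(\gamma e)$ satisfies $F(s^+)\ge F(s_2)-6\varepsilon$. Optimality of $s_2$ and Lemma 4(c) then give
$$e\cdot y_{s_2}\ge e\cdot y_{s^+}-6\varepsilon/a\ge e\cdot y_{s_1}+\gamma/2 .$$
Sum over the pieces. ∎

Let $W_i(s)$ be the set of frames $w$ for which $s$ is $i$-tight with some admissible $f$. This set is closed, by the Arzelà–Ascoli theorem. Put
$$n_i(s)=\max\{1,\ \delta^{-d}\mu(W_i(s))^{1/j}\}\in[1,\delta^{-d}].$$

**Lemma 6 (Shared states branch).** For $i\le J+1$, small inputs lead from $s$ to $\gtrsim n_i(s)$ distinct states.

*Proof.* Assume $\mu(W_i(s))>0$. Let $A$ be the union of the unit balls of the spans of the frames in $W_i(s)$. Choose $a_1,\dots,a_d\in A$ with largest absolute determinant $V$. By Cramer's rule, $A\subseteq\{\sum_h t_ha_h:|t_h|\le1\}$, a set of volume $2^dV$.

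Gram–Schmidt applied to $j$ independent uniform points of the unit ball produces a frame with law $\mu$. If that frame lies in $W_i(s)$, all $j$ points lie in $A$. Hence $\mu(W_i(s))\lesssim V^j$.

By Lemma 4(d), two small inputs with the same successor satisfy $|a_h\cdot(g-g')|\le C_1\varepsilon$ for all $h$. The inputs leading to one successor thus lie in a set of volume $O(\varepsilon^d/V)$. Covering the ball of radius $\delta$ takes $\gtrsim\delta^{-d}V$ such sets. ∎

### 3.2 Sampling a State

Given $(w,f)$, produce a state $\hat s$ as follows.

1. Start at the maximizer $s_0$ of the score.
2. Draw $g$ uniformly from a maximal $\delta$-separated subset of $\{g:Pg=0,\ |g|\le\gamma\}$. Set $s=s_0g$ and $i=1$.
3. While some small input leads to a state $s'$ with $n_{i+1}(s')>\delta^{-d/J}n_i(s)$, move to the first such state and increase $i$ by one.
4. Output a uniformly chosen state $\hat s$ among the successors of $s$ under small inputs, with label $i+1$.

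Step 3 makes fewer than $J$ moves, because $1\le n_i\le\delta^{-d}$. Apply Lemma 4(c) along the path. Then apply Lemma 4(b) at $\hat s$, with inputs of length $\delta$ inside the span of $w$ and of length $\gamma$ orthogonal to it. Using the Lipschitz conditions on $\nabla f$, we obtain
$$|y_{\hat s}-y_{s_0}-g|\le C_0\delta,\quad |P(b_{\hat s}-\nabla f(y_{s_0}))|\le C_0\delta,\quad |P^\perp(b_{\hat s}-\nabla f(y_{s_0}))|\lesssim\varepsilon.\tag{2}$$
Here $C_0=C_0(d,J)$ does not depend on $M$. In particular, $|y_{\hat s}-y_{s_0}|\le1$ and $|b_{\hat s}|\lesssim\delta$.

**Lemma 7 (Counting outputs).** Let $(w,f)$ be random with $w\sim\mu$, and let $\Omega$ be a part of this randomness that determines $w$. Let $\mathcal E\subseteq\mathcal E_0$ be events, where $\mathcal E_0$ is determined before Step 2. Suppose that:

- for every $Y\in\mathbb R^d$,
$$\Pr\bigl[\mathcal E_0,\ |P(y_{s_0}-Y)|\le C_0\delta,\ |P^\perp(y_{s_0}-Y)|\le1\ \big|\ \Omega\bigr]\le q;$$
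- for every state $s$, the event $\mathcal E\cap\{\hat s=s\}$ almost surely confines $\Omega$ to a set of probability at most $p$.

Then the number of possible outputs is $\gtrsim\Pr[\mathcal E]\,\delta^{-k-d+d/J}\big/\bigl(q\,p^{1-1/j}\bigr)$.

*Proof.* Fix an output $s$ and a label $i$, and put $\mu_s=\mu(W_i(s))$. This output requires $w\in W_i(s)$, so we may assume $\mu_s>0$.

By (2), it requires the event in the first hypothesis with $Y=y_s$. Given $s_0$, only $O(1)$ of the $\gtrsim\delta^{-k}$ choices in Step 2 are compatible with it. By Lemma 6 and the stopping rule, Step 4 selects it with probability
$$\lesssim\delta^{-d/J}/n_i(s)\le\delta^{d-d/J}\mu_s^{-1/j}.$$
Its joint probability with $\mathcal E$ is therefore
$$\lesssim q\,\delta^{k+d-d/J}\mu_s^{-1/j}\min\{\mu_s,p\}\le q\,\delta^{k+d-d/J}p^{1-1/j}.$$
Sum over the outputs and the at most $J$ labels. ∎

Every output invests within $O(\delta)$ of the center, and there are $\gtrsim\delta^{-d}$ centers for which these neighborhoods are disjoint. Thus
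$$N\text{ outputs at every center}\quad\Longrightarrow\quad\text{the machine has }\gtrsim\delta^{-d}N\text{ states}.\tag{3}$$

*Proof of Theorem 1(2).* Take $j=1$ and $M=\sqrt d$. Draw a uniformly random orthonormal basis $w_1,\dots,w_d$, and draw $\tau$ uniformly from $[-\delta,\delta]^d$ in that basis. Let $f(y)=\tau\cdot y$, and let $\Omega$ consist of the basis and $P\tau$.

By Lemma 5, the condition $|P^\perp(y_{s_0}-Y)|\le1$ confines $P^\perp\tau$ to a set of diameter $O(\varepsilon)$. Lemma 7 therefore applies to the sure event with $q=O(\delta^k)$ and $p=1$. By (3), there are $\gtrsim\delta^{-4d+2+d/J}$ states. Since $J$ is arbitrary, the claim follows. ∎

## 4 A Sharp Lower Bound for Many Assets

Now let $d\ge24$, $j=2$ and $k=d-2$. We add random sawtooth functions of $Py$ to the score, at several scales. If the maximizer follows their corners, then $Py_{s_0}$ is spread out and $q$ is small. If it does not, its portfolio moves along the hidden plane, and we show that $p$ is small.

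### 4.1 A Multiscale Score

Put $\alpha_h=1000^{-h}$. Choose $M_{J-1},\dots,M_1,M_0$, in that order, so that
$$\sqrt{\alpha_h}\,M_h\ge3\sum_{h'>h}M_{h'}+2C_0+3\quad(1\le h<J),\qquad M_0\ge4\sqrt d+4\sum_{h\ge1}M_h.\tag{4}$$
Set $M=2M_0$. This is not circular, because $C_0$ does not depend on $M$. Further, let
$$\Lambda=(400JM_0/\alpha_J)^2,\qquad\theta=\varepsilon^{1/J},\qquad L_h=\theta^h/\delta,\qquad r_h=\Lambda L_{h+1}.$$
For $1\le h<J$, let $\phi_h$ be the even $L_h$-periodic function with $\phi_h(0)=0$ and
$$\phi_h'(z)=M_h\delta\,\min\{1,\ z/r_h,\ (L_h/2-z)/r_h\}\qquad(0\le z\le L_h/2).$$

Draw the basis and $\tau$ as in the preceding proof, with $w=(w_1,w_2)$. Draw independent shifts $Y_{h,a}$, uniform on $[0,L_h]$, for $a=1,2$. Let $y^w$ be the vector $y_s$ of the maximizer of $\psi_w$, and define
$$f(y)=f_0(y)+\tau\cdot(y-y^w)+\sum_{h=1}^{J-1}\sum_{a=1}^2\phi_h(w_a\cdot y-Y_{h,a}),$$
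$$f_0(y)=-M_0\delta\sqrt{(M_0/\delta)^2+|y-y^w|^2}.$$
The gradient of $f_0$ is $\varepsilon$-Lipschitz, and $r_h\ge\Lambda\delta$. Hence $f$ is admissible.

The maximizer satisfies $f(y_{s_0})\ge f(y^w)$, and $f-f_0$ is $(M_0\delta/2)$-Lipschitz. Therefore
$$|y_{s_0}-y^w|\le2M_0/\delta.\tag{5}$$
Admissibility and (5) remain valid if some levels $h$ are omitted or $\tau$ ranges over $[-2\delta,2\delta]^d$.

Say that level $h$ is *pinned* if $w_a\cdot y_{s_0}-Y_{h,a}$ lies within $r_h$ of $(L_h/2)\mathbb Z$ for both values of $a$. Let $l$ be the largest level that is unpinned with probability greater than $\alpha_l$, and let $l=0$ if there is none. Put
$$\omega=\theta^{l/2}\in[\delta,1].$$
Let $\mathcal E_0$ be the event that all levels $h>l$ are pinned. It fails with probability at most $\alpha_l/999$. Let $\Omega$ consist of the basis, $P\tau$, and the shifts of the levels $h<l$.

Consider the event in the first hypothesis of Lemma 7. For each $h>l$ it confines the two shifts of level $h$ to a set of probability $O(\theta^2)$, determined by $w$ and $Y$. Given all shifts, Lemma 5 confines $P^\perp\tau$ to a set of probability $O(\delta^k)$. That hypothesis therefore holds with
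$$q\lesssim\delta^k\theta^{2(J-1-l)}=\delta^{k+4}\theta^{-2}\omega^{-4}.\tag{6}$$

### 4.2 Unpinned Levels Reveal the Plane

**Lemma 8 (Near-maximizers have similar slopes).** Let $V$ be the maximum of finitely many real functions with $\lambda$-Lipschitz derivatives. If two of them, $H$ and $\tilde H$, are within $\beta$ of $V$ at $\xi$, then for every $t>0$,
$$|H'(\xi)-\tilde H'(\xi)|\le\frac{V(\xi+t)-2V(\xi)+V(\xi-t)+2\beta}{t}+\lambda t .$$

*Proof.* We have $V(\xi+t)\ge V(\xi)-\beta+tH'(\xi)-\lambda t^2/2$. Add the corresponding inequality for $\tilde H$ at $\xi-t$, and then exchange the two functions. ∎

**Lemma 9 (Outputs restrict the hidden data).** There is an event $\mathcal E\subseteq\mathcal E_0$ with $\Pr[\mathcal E]\gtrsim1$ that satisfies the second hypothesis of Lemma 7 with $p\lesssim\omega^{(d-8)/2}$.

*Proof.* If $l=0$, take $\mathcal E=\mathcal E_0$ and $p=1$. Suppose $l\ge1$, so that $\omega\to0$ with $\varepsilon$.

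Run the experiment twice, with the same $\Omega$ and $\tau$ and otherwise independently. Primes refer to the second run. The *coarse score* omits the levels $h\ge l$ and is common to both runs. Let $s_c$ maximize it. The omitted terms have a sum in $[0,\beta]$, where $\beta=M_0\delta L_l=M_0\omega^2$. Thus $s_0$ and $s_0'$ are both within $\beta$ of the coarse maximum.

*The two runs have similar $y$.* Apply Lemma 8 to the coarse scores as functions of one coordinate of $\tau$, with $\lambda=0$ and $t=\delta\omega$. By (5), their maximum is $O(1/\delta)$-Lipschitz on $[-2\delta,2\delta]$. Its second difference therefore has average $O(t^2/\varepsilon)$ over $[-\delta,\delta]$, and the bound in Lemma 8 has mean $O(\omega/\delta)$. By Markov's inequality there is a constant $C$ such that
$$|y_{s_0}-y_{s_c}|\le C\omega/\delta\tag{7}$$
holds in both runs, except with probability $\alpha_l/64$.

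*The two runs have different portfolios.* Put
$$\zeta_h=\sum_{a=1}^2\phi_h'(w_a\cdot y_{s_0}-Y_{h,a})\,w_a .$$
For $h<l$, apply Lemma 8 to the coarse scores as functions of $Y_{h,a}$, with $\lambda=M_0\varepsilon/(\Lambda\omega^2)$ and $t=\sqrt{\beta/\lambda}$. The second difference has mean zero by periodicity, so
$$\mathbb E\sum_{h<l}|\zeta_h-\zeta_h'|\le6JM_0\delta/\sqrt\Lambda .$$
This sum is thus at most $\delta$, except with probability $\alpha_l/64$. For $h>l$ we always have $|\zeta_h-\zeta_h'|\le3M_h\delta$.

The maximum of the full score is Lipschitz and periodic in $Y_{l,a}$, with derivative $-w_a\cdot\zeta_l$ almost everywhere. Hence $\mathbb E[\zeta_l\mid\Omega,\tau]=0$. When level $l$ is unpinned, $|\zeta_l|\ge M_l\delta$. It follows that
$$\mathbb E|\zeta_l-\zeta_l'|^2\ge2\alpha_lM_l^2\varepsilon,\qquad\text{while always}\qquad|\zeta_l-\zeta_l'|^2\le8M_l^2\varepsilon .$$
So $|\zeta_l-\zeta_l'|\ge\sqrt{\alpha_l}M_l\delta$ with probability at least $\alpha_l/8$.

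Let $\mathcal G$ be the event that this inequality holds, that $\sum_{h<l}|\zeta_h-\zeta'_h|\le\delta$, and that $\mathcal E_0$ and (7) hold in both runs. Then $\Pr[\mathcal G]\ge\alpha_l/16$. On $\mathcal G$, the two gradients of $f_0$ differ by $O(\delta\omega)\le\delta$. Since $\nabla f(y_{s_0})=\nabla f_0(y_{s_0})+\tau+\sum_h\zeta_h$, equations (2) and (4) give
$$|P(b_{\hat s}-b_{\hat s'})|\ge\delta,\qquad|P^\perp(b_{\hat s}-b_{\hat s'})|\lesssim\delta\omega.\tag{8}$$

*One of the two outputs is rare.* Partition $\mathbb R^d$ into cubes of side $\omega$. The *type* of a state $s$ is the pair $(A,B)$ of cubes containing $\delta y_s$ and $b_s/\delta$. Let $\mathcal Q_\Omega$ be the set of output types that, given $\Omega$, occur together with (7) with positive probability.

Fix $\Omega$ and $A$. By Lemma 5 for the coarse score, the values of $P^\perp\tau$ for which $\delta y_{s_c}$ is within $O(\omega)$ of $A$ form a set of diameter $O(\delta\omega)$. This has two consequences.

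- Given $\Omega$, the probability that (7) holds and the output has first cube $A$ is $O(\omega^k)$.
- By (2), $P^\perp b_{\hat s}$ is then determined up to $O(\delta\omega)$. As $|b_{\hat s}|\lesssim\delta$, only $O(\omega^{-2})$ types in $\mathcal Q_\Omega$ have first cube $A$.

By (5), only $O(\omega^{-d})$ first cubes occur for a given $\Omega$. Thus $|\mathcal Q_\Omega|\lesssim\omega^{-d-2}$.

Call a type *common* if it belongs to $\mathcal Q_\Omega$ with probability greater than $p$. Taking expectations, there are $O(\omega^{-d-2}/p)$ common types, and $O(\omega^{-2}/p)$ with any given first cube. On $\mathcal G$ the two first cubes are within $O(\omega)$ of each other. Hence only $O(\omega^{-d-4}/p^2)$ pairs of common types can occur on $\mathcal G$.

Fix such a pair. By (8), the difference of the centers of $B$ and $B'$ has length at least $1/2$ and must lie within $O(\omega)$ of the random plane. This event depends only on $\Omega$ and has probability $O(\omega^k)$. The first consequence above contributes another factor $O(\omega^k)$. Therefore
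$$\Pr[\mathcal G,\ \text{both types common}]\lesssim\omega^{2k-d-4}/p^2=\omega^{d-8}/p^2 .$$
Take $p=C'\omega^{(d-8)/2}$, with $C'$ large enough to make this at most $\alpha_l/32$.

Let $\mathcal E$ be the event that, in the first run, $\mathcal E_0$ and (7) hold and the output type is not common. By symmetry, $\Pr[\mathcal E]\ge\alpha_l/64$. On $\mathcal E\cap\{\hat s=s\}$, the type of $s$ almost surely belongs to $\mathcal Q_\Omega$. This condition on $\Omega$ has probability at most $p$. ∎

*Proof of Theorem 1(3).* By Lemmas 7 and 9 and by (6), the number of outputs at each center is
$$\gtrsim\delta^{-2k-d-4+d/J}\,\theta^2\,\omega^{4-(d-8)/4}=\delta^{-3d+d/J}\,\theta^2\,\omega^{(24-d)/4}.$$
The last factor is at least one when $d\ge24$. By (3), the machine has $\gtrsim\varepsilon^{-2d+(d/2+2)/J}$ states. Since $J$ is arbitrary, the claim follows. ∎

## 5 A Matching Upper Bound

*Proof of Theorem 1(1).* Put $\eta=\varepsilon/(2m)$ and $N=\lceil12m^2/\varepsilon^2\rceil$. The states are the portfolios whose coordinates are positive multiples of $1/N$. Their number is
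$$\binom{N-1}{d}\le\Bigl(\frac{12e\,m^2}{d\,\varepsilon^2}\Bigr)^d\le\Bigl(\frac{66m}{\varepsilon^2}\Bigr)^d .$$
In state $b$, on input $x$, set $r_i=x_i/(b\cdot x)$ and $\tilde b_i=b_i(1+\eta r_i)/(1+\eta)$. Then $\tilde b\in\Delta$, and the positive integers $\lceil(N-m)\tilde b_i\rceil$ sum to at most $N$. We can therefore move to a state $b'$ with $b'_i\ge(1-m/N)\tilde b_i$ for all $i$. Telescoping $\ln b_i$ gives, for every $i$,
$$\sum_{t\le T}\ln(1+\eta r_{t,i})\le\ln N+T(\eta+2m/N).$$

In a single round, let $Z=1+\eta\max_ir_i$. Since $\ln(1+\eta r_i)\ge\eta r_i/Z$,
$$\ln(v\cdot r)\le\ln Z+\frac{v\cdot r}{Z}-1\le\sum_i\Bigl(1+\frac{v_i}\eta\Bigr)\ln(1+\eta r_i)-1 .$$
The cumulative regret against any $v$ is thus at most
$$m\eta T+\Bigl(m+\frac1\eta\Bigr)\Bigl(\ln N+\frac{2mT}N\Bigr)\le\varepsilon T+\frac{3m}{\varepsilon}\ln N.\qquad∎$$

## 6 The Sharp Exponent for Finite Markets

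Let $\nu_a$ be the projection of the $a$th coordinate vector of $\mathbb R^m$ onto $\mathbb R^d$, so that $\nu_a\cdot(v-b)=v_a-b_a$. Almost every market is in *general position*: any $d$ of the vectors $\bar x_1,\dots,\bar x_n,\nu_1,\dots,\nu_m$ are linearly independent.

It suffices to prove Theorem 2 almost surely for a market drawn uniformly from $[1/B,B]^{mn}$, for each integer $B\ge2$. We may also restrict all events and expectations to markets for which the matrix $(\bar x_1,\dots,\bar x_n)$ has least singular value at least $1/B$.

Let $G(u)$ be the $d\times n$ matrix with columns $g_{x_i}(u)$. Under the uniform law these columns are independent and bounded, with densities bounded uniformly in $u\in\Delta$. The density bound holds because the linear map $x\mapsto(\bar x,u\cdot x)$ has a nonzero determinant independent of $u$.

### 6.1 Lower Bound

Fix $\eta>0$. For $0\ne c\in\mathbb Z^n$ we have $\Pr[|G(u)c|\le t]\lesssim(t/|c|)^d$. By Borel–Cantelli and Fubini, almost every market admits a constant $c_0>0$ and a set $U$ of centers, of positive measure, such that
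$$|G(u)c|\ge c_0|c|^{1-n/d-\eta}\qquad(u\in U,\ 0\ne c\in\mathbb Z^n).\tag{9}$$

Fix such a market, two-sided and in general position. Then $0$ lies in the convex hull of the $\bar x_i$. By Carathéodory's theorem and general position, some $d+1$ of them positively span $\mathbb R^d$. Call these outcomes *basic*.

Fix a machine with regret at most $\varepsilon$ and a point $u\in U$, translated to the origin. Use only the test points $\pm\delta e_i$, define $y_s$ with $R=\delta$, and let $s_0$ maximize the average of $\Phi_s$ over these points.

Consider a path of length $\ell$ from $s_0$ to $s$, with outcome counts $c$, gradients $g_t$ at $u$, and portfolios $b_t$. By (1), at each test point,
$$\Phi_s(v)-\Phi_{s_0}(v)=G(u)c\cdot v-\sum_tg_t\cdot b_t-C\varepsilon\ell+E_v,\qquad E_v\ge0,$$
for a constant $C$. Averaging over the test points gives
$$-\sum_tg_t\cdot b_t+\frac1{2d}\sum_vE_v\le C\varepsilon\ell.\tag{10}$$

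There is a constant $C'$ such that, whenever $|b_s|>C'\varepsilon$, some basic outcome has $-g\cdot b_s\ge2C\varepsilon$. A *script* is a word in the outcomes, which we execute from $s_0$ as follows. If $|b_s|>C'\varepsilon$, play the first such basic outcome. Otherwise play the next letter of the script, or stop if none remains.

Each script letter has $-g_t\cdot b_t\ge-O(\varepsilon)$. For a script of length at most $nL$, inequality (10) therefore forces termination with $\ell\lesssim L$ and $E_v\lesssim\varepsilon L$. The final state satisfies
$$|b_s|\le C'\varepsilon,\qquad y_s=y_{s_0}+G(u)c+O(\delta L).$$

Take the scripts that list between $1$ and $L$ copies of each nonbasic outcome, in a fixed order, followed by between $1$ and $L$ copies of one fixed basic outcome. There are $L^{n-d}$ of them. Their count vectors are distinct, because two runs with the same nonbasic counts are nested prefixes of different lengths.

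If two of these runs end at the same state, (9) gives $L^{n/d+\eta}\gtrsim1/\delta$. Taking $L$ just below this threshold produces $\gtrsim\delta^{-(n-d)/(n/d+\eta)}$ states that invest within $C'\varepsilon$ of $u$. The set $U$ contains $\gtrsim\varepsilon^{-d}$ points at mutual distance more than $2C'\varepsilon$. Letting $\eta\to0$ along a sequence proves $K_{\mathcal X}(\varepsilon)\ge\varepsilon^{-\kappa+o(1)}$.

### 6.2 Lattices of Perturbed Gradients

For $u\in\Delta$, let $A(u)$ consist of the columns of $G(u)$ and those $\nu_a$ with $u_a\le2\delta$. For small $\varepsilon$ it has $N=n+f$ columns, with $0\le f\le d$.

We use the transference theorem of Banaszczyk (1993). It states that, in $N$-dimensional Euclidean space, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $N$.

**Lemma 10 (Coarse lattices exist on average).** There is a matrix $\tilde A(u)=A(u)+O(\delta)$ whose columns generate a full-rank lattice $\mathcal L_u\subset\mathbb R^d$ with
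$$\mathbb E\,[1/\operatorname{covol}\mathcal L_u]\lesssim\delta^{-d(N-d)/N}.$$

*Proof.* Write $A=A(u)$. Its singular values are bounded above and below. Decompose $c\in\mathbb R^N$ into $c_\parallel\in\ker A$ and its orthogonal part $c_\perp$. Let $\Gamma$ be the covering radius of $\mathbb Z^N$ in the norm $(|c_\parallel|^2+\delta^{-2}|c_\perp|^2)^{1/2}$.

Scale an orthonormal basis of $\ker A$ by $2N\Gamma$, and replace each vector by a nearest integer vector in this norm. The new vectors span an $(N-d)$-dimensional rational subspace $S$ on which $|c_\perp|\le\delta|c_\parallel|$. The lattice $S\cap\mathbb Z^N$ has covolume $O(\Gamma^{N-d})$.

Let $\Pi$ project onto $S^\perp$, and put $\tilde A=A\Pi=A+O(\delta)$. The lattice $\Pi\mathbb Z^N$ has covolume reciprocal to that of $S\cap\mathbb Z^N$, and $A$ is uniformly invertible on $S^\perp$. Thus $1/\operatorname{covol}\mathcal L_u\lesssim\Gamma^{N-d}$.

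Suppose $\Gamma\ge t\ge\delta^{-d/N}$. Transference gives $0\ne h\in\mathbb Z^N$ with $|h_\parallel|\le N/t$ and $|h_\perp|\le N/(\delta t)$. Write $h_\perp=A^{\mathsf T}\xi_0$. Every $\xi$ within $1/t$ of $\xi_0$ satisfies
$$1\lesssim|\xi|\lesssim\frac1{\delta t},\qquad\operatorname{dist}(\xi\cdot a,\mathbb Z)\lesssim\frac1t\quad\text{for every column }a\text{ of }A .$$
The set of solutions $\xi$ of these conditions then has volume $\gtrsim t^{-d}$.

Its expected volume, however, is $\lesssim(\delta t)^{-d}t^{-N}$. Indeed, the $f$ linearly independent fixed columns retain an $O(t^{-f})$ fraction of the ball, and each of the $n$ random columns satisfies its condition with probability $O(1/t)$. Markov's inequality gives $\Pr[\Gamma\ge t]\lesssim\delta^{-d}t^{-N}$. Integrating this tail proves the lemma. ∎

### 6.3 The Machine

Let $\mathcal N$ be a maximal $\delta$-separated subset of $\Delta$. A state is a pair $(u,b)$ with
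$$u\in\mathcal N,\qquad b\in\Delta\cap(u+\varepsilon\mathcal L_u),\qquad|b-u|\le2\delta .$$
The machine invests according to $b$ and starts with $b=u$.

A *move* adds $\varepsilon$ times a column of $\tilde A(u)$ to $b$. If this makes $|b-u|>2\delta$, the move also *recenters*: it replaces $u$ by a point of $\mathcal N$ nearest to $b$, and rounds $b$ to the new lattice. Rounding changes $b$ by $O(\varepsilon)$, since the generators are bounded.

On outcome $x_i$, the machine makes the move for column $i$. Then, as long as some coordinate $b_a$ is negative, it makes a *correction*, which is the move for $\nu_a$.

There are $O(1)$ corrections per round. To see this, note that the first $\delta^{-1/2}$ moves of a round stay within $o(\delta)$ of $\Delta$ and recenter at most once. Apart from rounding, each correction among them lowers the initially largest coordinate by at least $\varepsilon/(2m)$. No coordinate rises by more than $O(\varepsilon)$ in total, since corrections raise only negative coordinates. The sum of the coordinates is constant, which proves the bound. It follows that every recentering is preceded by $\gtrsim1/\delta$ moves with the same $u$.

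*Number of states.* Each $u$ contributes $O(\delta^{-d}/\operatorname{covol}\mathcal L_u)$ states, and $O(\delta^{f-d})$ points of $\mathcal N$ have $f$ extra columns. Since $n>d$,
$$\frac{d(n+f-d)}{n+f}-f\le\frac{d(n-d)}n .$$
By Lemma 10, the expected number of states is $O(\varepsilon^{-\kappa})$. Along $\varepsilon=2^{-i}$, Markov's inequality and Borel–Cantelli bound it almost surely by $O(\varepsilon^{-\kappa}\ln^2(1/\varepsilon))$.

*Regret.* Fix a market in general position and $v\in\Delta$. Index the $O(T)$ moves of the first $T$ rounds by $t$. Let $a_t=g_{x_i}(b_t)$ for a move on outcome $x_i$, and $a_t=\nu_a$ for a correction. Then
$$b_{t+1}=b_t+\varepsilon(a_t+\xi_t),$$
where $|\xi_t|\lesssim1$ at recenterings and $|\xi_t|\lesssim\delta$ otherwise. Put $z_t=a_t\cdot(v-b_t)$ and $r_t=|v-b_t|$.

For a small constant $c>0$, an outcome incurs regret $\ln(1+z_t)\le z_t-cz_t^2$. A correction has $0\le z_t\le2$, so $z_t-cz_t^2\ge0$. The total regret is therefore at most $\sum_t(z_t-cz_t^2)$.

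Telescope $r_t^2$, and spread each recentering error over the $\gtrsim1/\delta$ moves before it. This gives
$$\sum_tz_t\lesssim\frac1\varepsilon+\varepsilon T+\delta\sum_tr_t .$$
Lemma 11 in the appendix shows that
$$\sum_tr_t^2\lesssim\frac1\varepsilon+\varepsilon T+\sum_tz_t^2.\tag{11}$$
Apply $\delta r_t\le c'r_t^2+\varepsilon/(4c')$ with a sufficiently small constant $c'$. The terms $z_t^2$ are absorbed, and the regret is $O(\varepsilon T+1/\varepsilon)$, uniformly in $v$.

Rescaling $\varepsilon$ by a constant and using the monotonicity of $K_{\mathcal X}$ completes the proof of Theorem 2. ∎

## 7 Discussion and Limitations

For $m\ge25$, regret $\varepsilon$ requires $(2+o(1))(m-1)\log_2(1/\varepsilon)$ bits of memory. A first-order update attains this, so storing curvature information cannot improve the exponent. Generic finite markets have exponents below $3d/2$, however many outcomes they contain.

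We have not determined the general exponent for $2\le m\le24$. The threshold $25$ comes from the count of types in Lemma 9, and we do not claim that it marks a real transition. The $o(1)$ terms are not uniform in $m$ or, in Theorem 2, in the market. Theorem 2 says nothing about markets in its exceptional null set.

The lower bounds concern deterministic, time-invariant machines. Randomized transitions or an external clock define different problems. We count only the states retained between rounds, and not the size of the transition table or the cost of evaluating it.

## Appendix A. Curvature Along Trajectories

A single outcome provides curvature in only one direction. The next lemma shows that, in general position, a trajectory cannot avoid curvature for long. We use the notation of Section 6.3.

**Lemma 11 (Curvature on blocks).** There are constants $c_1,C_2>0$ with the following property. If $r_t\ge C_2\delta$, then over the block of $\lceil c_1r_t/\varepsilon\rceil$ moves starting at $t$, the distance to $v$ stays in $[r_t/2,2r_t]$ and the average of $z^2$ is at least $r_t^2/C_2$. Consequently (11) holds.

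*Proof.* Moves have length $O(\varepsilon)$, so the claim about distances holds for small $c_1$. Suppose the second claim fails along a sequence of blocks with $C_2\to\infty$. Then $\delta\to0$ and $\varepsilon/r_t\to0$. Define
$$y(\sigma)=\frac{v-b_{t+\sigma r_t/\varepsilon}}{r_t},\qquad0\le\sigma\le c_1,$$
with linear interpolation. These paths are uniformly Lipschitz, and the errors $\xi$ contribute $O(\delta+\varepsilon/r_t)\to0$ to them in total.

List $\bar x_1,\dots,\bar x_n,\nu_1,\dots,\nu_m$ as $p_1,\dots,p_{n+m}$. Each $a_t$ is a multiple of one $p_i$, with a coefficient bounded above and below by positive constants. Pass to a subsequence along which the paths converge uniformly and the coefficient functions converge weak-$*$. The limit satisfies, almost everywhere,
$$\dot y=-\sum_i\lambda_ip_i,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i>0,\qquad\lambda_i\,(p_i\cdot y)^2=0,\qquad|y|\ge\tfrac12 .$$

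A Lipschitz function has derivative zero almost everywhere on its zero set. Hence $\lambda_i\,p_i\cdot\dot y=0$ for every $i$, and summing gives $\dot y=0$. The vectors $p_i$ with $\lambda_i>0$ are therefore linearly dependent, and they are all orthogonal to $y\ne0$. This contradicts general position.

To obtain (11), scan the moves in order. A move with $r_t<C_2\delta$ contributes $O(\varepsilon)$ to $\sum_tr_t^2$. At any other move, take the whole block starting there, on which $\sum r^2\le4C_2\sum z^2$. A final incomplete block contributes $O(1/\varepsilon)$. ∎

## References

- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296, 1993.
- T. M. Cover. Universal portfolios. *Mathematical Finance*, 1, 1991.
- T. M. Cover and D. H. Gluss. Empirical Bayes stock market portfolios. *Advances in Applied Mathematics*, 7, 1986.
- R. Dar and M. Feder. Finite-memory prediction as well as the empirical mean. *IEEE Transactions on Information Theory*, 60, 2014. arXiv:1102.2836.
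- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.
- E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 50, 2004.
- K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.
- E. Ordentlich and T. M. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 23, 1998.
- L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- W. M. Schmidt. On heights of algebraic subspaces and Diophantine approximations. *Annals of Mathematics*, 85, 1967.
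- V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
- A. Tavory and M. Feder. Finite memory universal portfolios. *ISIT*, 2008.
- Z. Wang and X. Yang. Sharp integrality gaps in calibration distance. arXiv preprint, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
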